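\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{\bf An elementary proof of the sharp posterior contraction rates
for Besov-Laplace priors in the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior contraction in Sobolev norms for Besov-Laplace priors in the white noise model. In November 2024, Dolera, Favaro and Giordano stated that the smoothness-matching prior contracts in $H^s$ at the rate $n^{-(\beta-s)/(2\beta+d)}$ around every ground truth in $B^\beta_{11}$. That statement is false, and we give an explicit counterexample for all admissible $\beta$, $s$ and $d$. The authors have since replaced it with a corrected theorem covering rescaled priors and all the spaces $B^\beta_{pp}$, $1\le p<\infty$. We give a short, self-contained proof of the corrected theorem in its full generality, in which two integrations by parts on the real line take the place of Wasserstein stability estimates and Poincar\'e inequalities. The same calculation leads to matching lower bounds, and identifies exactly the ground truths for which the original conclusion holds.
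\end{abstract}

\section{Introduction}

Besov-Laplace priors \cite{LSS09} are random wavelet series whose coefficients are independent Laplace variables with decreasing scales. They penalise a weighted $\ell^1$-norm of the coefficients, and for this reason they are often used to model images and signals with localised irregularities. Such objects are naturally described by the Besov spaces $B^\beta_1\equiv B^\beta_{11}([0,1]^d)$. This article concerns the speed at which the resulting posterior distribution approaches a ground truth $f_0$ observed in Gaussian white noise of level $n^{-1/2}$.

\subsection{Existing literature and motivation}

Agapiou, Dashti and Helin \cite{ADH21} obtained the minimax $L^2$-rate over $B^\beta_1$ using undersmoothing, rescaled priors. For the unscaled prior $\Pi_\beta$ of regularity $\beta$ their upper bound is polynomially slower, and it was asked whether this loss is real \cite[Remark 2]{G23}. The main result of Dolera, Favaro and Giordano \cite[Theorem 2]{DFG24} asserts that it is not: for $\beta>d/2$, $f_0\in B^\beta_1$ and $0\le s<\beta-d/2$, it states that
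\begin{equation}\label{Eq:Claim}
 E^{(n)}_{f_0}\Pi_\beta\Big(f:\|f-f_0\|_{H^s}>M_n n^{-\frac{\beta-s}{2\beta+d}}
 \,\Big|\,X^{(n)}\Big)\to0
 \qquad\text{whenever } M_n\to\infty.
\end{equation}
\emph{This assertion is false, so it cannot be proved as stated}; see Corollary \ref{Cor:Counter} below.

The revised version \cite{DFGrev} of that paper reaches the opposite conclusion. Its Theorem 2 gives $H^s$-rates for rescaled priors, uniformly over balls in $B^\beta_{pp}$, and its Theorem 4 shows that they are sharp by means of $n$-dependent ground truths. The upper bound is obtained by splitting a Wasserstein distance into two series. One is controlled through local Lipschitz continuity of the posterior in the data, which rests on the results of \cite{DM23} and on estimates of Poincar\'e constants. The other requires a separate study of the posterior at noiseless data (see Lemmas 14--17 there). The lower bound uses a third tool, the representation of the marginal posteriors as mixtures of truncated Gaussians employed by Agapiou, Castillo and Egels \cite{ACE26}.

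\subsection{Our contributions}

We prove the corrected theorem \cite[Theorem 2]{DFGrev} over its whole range of parameters, together with matching lower bounds (Theorem \ref{Theo:Main}). The rates, and the discovery that they are sharp, are due to \cite{DFGrev}. Our contribution is the proof, which uses only calculus and the inequalities of H\"older, Minkowski and Markov.

The idea is to centre the posterior at a soft-thresholded version of $f_0$. The spread about this point is bounded by integrating by parts against a linear function and against $u|u|$ (Lemma \ref{Lem:Key}). The resulting inequality holds for every coefficient and every noise level, so no exceptional event for the data has to be removed. Since it locates the posterior, it also yields lower bounds. In particular, we obtain a single $f_0\in B^\beta_1$, not depending on $n$, that violates \eqref{Eq:Claim}, and a necessary and sufficient condition on $f_0$ for \eqref{Eq:Claim} to hold (Corollaries \ref{Cor:Counter} and \ref{Cor:Exact}).

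Several ingredients have precedents. Summing coordinatewise posterior second moments is a familiar route to contraction rates \cite{CN13,AC24}, and the role of the threshold induced by the prior is stressed in \cite{DFGrev}. Integration by parts against linear functions was applied to Laplace posteriors by Dalalyan, Grappin and Paris \cite[Proposition 2]{DGP18}. The bound it gives here is the standard one for the second moment of a strongly log-concave law about its mode, cf.~\cite[Proposition 1]{DM19}. That bound is not summable over infinitely many coefficients, and the test function $u|u|$ is what supplies the missing decay. The dense and sparse configurations in Section \ref{Sec:Det} are classical in wavelet thresholding \cite{DJ98,HKPT98}, and also underlie \cite{DFGrev}.

\subsection{Organisation of the paper}

Section \ref{Sec:Approach} sets up the model and reduces the problem to two explicit numerical series. Section \ref{Sec:Main} contains the main results, and Section \ref{Sec:Disc} comments on the scope of the method. All the lemmas are proved in Section \ref{Sec:Proofs}.

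\section{On the soft-thresholding approach in the white noise model}
\label{Sec:Approach}

\subsection{Preliminaries and notation}

Fix $d\in\N$ and a sufficiently regular orthonormal wavelet basis $\{\psi_l\}_{l\ge1}$ of $L^2=L^2([0,1]^d)$, ordered by increasing resolution \cite[Section 4.3]{GN16}. For $f\in L^2$ put $f_l:=\langle f,\psi_l\rangle_{L^2}$. As in \cite{DFG24,DFGrev}, the spaces $B^\beta_p\equiv B^\beta_{pp}$ and $H^s=B^s_2$ are defined by the norms
\[
 \|f\|_{B^\beta_p}^p:=\sum_{l\ge1}l^{p(\beta/d+1/2)-1}|f_l|^p,
 \qquad
 \|f\|_{H^s}^2:=\sum_{l\ge1}l^{2s/d}f_l^2 .
\]
By H\"older's inequality, $B^\beta_p\subset H^s$ if $0\le s<\beta-d(1/p-1/2)_+$.

For $a>0$, the soft-thresholding map is $T_a(y):=\sign(y)(|y|-a)_+$. It is $1$-Lipschitz and satisfies $|y-T_a(y)|=\min\{|y|,a\}$. Constants implied by $\lesssim$, $\gtrsim$ and $\simeq$ never depend on $n$.

\subsection{The Gaussian white noise model, product priors and posteriors}
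\label{Sec:Model}

In the wavelet basis, the data $X^{(n)}=(X^{(n)}_l)_{l\ge1}$ take the form
\[
 X^{(n)}_l=f_{0,l}+n^{-1/2}W_l,
 \qquad W_l\overset{\textnormal{iid}}{\sim}N(0,1).
\]
Their law is denoted by $P^{(n)}_{f_0}$, and the corresponding expectation by $E^{(n)}_{f_0}$. Fix $s\ge0$ and let $f_0\in H^s$. Under the prior $\Pi$, the coefficients $f_l$ are independent with densities $\frac12\gamma_le^{-\gamma_l|\theta|}$, where the numbers $\gamma_l>0$ may depend on $n$ and satisfy $\sum_l l^{2s/d}\gamma_l^{-2}<\infty$. By Bayes' formula, the coefficients remain independent under the posterior $\Pi(\cdot|X^{(n)})$, with densities proportional to
\[
 \exp\Big(-\frac n2(\theta-X^{(n)}_l)^2-\gamma_l|\theta|\Big).
\]
Equivalently, the posterior density of $\sqrt nf_l$ is
\begin{equation}\label{Eq:Post}
 q_{a,y}(u)\propto e^{-(u-y)^2/2-a|u|},
 \qquad\text{with } a=\gamma_l/\sqrt n,\quad y=\sqrt nX^{(n)}_l .
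\end{equation}
We write $\PP$ and $\E$ for probability and expectation when $X^{(n)}$ is drawn from $P^{(n)}_{f_0}$ and then $f$ is drawn from the posterior. Thus $\PP(f\in\cdot)=E^{(n)}_{f_0}\Pi(\cdot|X^{(n)})$.

\subsection{The soft-thresholding approach to strong posterior contraction rates}

Let $\bar f_n$ be the function with coefficients $T_{\gamma_l/n}(f_{0,l})$, and define
\begin{align*}
 v_n^2&:=\sum_{l\ge1}l^{2s/d}\min\{n^{-1},\gamma_l^{-2}\},\\
 b_n(f_0)^2&:=\|\bar f_n-f_0\|^2_{H^s}
 =\sum_{l\ge1}l^{2s/d}\min\{|f_{0,l}|,\gamma_l/n\}^2 .
\end{align*}
Lemma \ref{Lem:Stoch} below shows that
\begin{equation}\label{Eq:Key}
 \E\|f-\bar f_n\|_{H^s}^2\le16K^2v_n^2+\frac4K\,b_n(f_0)^2
 \qquad\text{for all } K\ge1 .
\end{equation}
We use this in two ways. With $K=1$, the triangle inequality gives
\begin{equation}\label{Eq:Upper}
 \big(\E\|f-f_0\|_{H^s}^2\big)^{1/2}\le4v_n+3b_n(f_0).
\end{equation}
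Next, suppose that $v_n/b_n(f_0)\to0$. Divide \eqref{Eq:Key} by $b_n(f_0)^2$, and let first $n$ and then $K$ tend to infinity. This shows that $\|f-\bar f_n\|_{H^s}/b_n(f_0)\to0$ in mean square. By the triangle inequality again,
\begin{equation}\label{Eq:Lower}
 \frac{v_n}{b_n(f_0)}\to0
 \quad\Longrightarrow\quad
 \frac{\|f-f_0\|_{H^s}}{b_n(f_0)}\to1\quad\text{in $\PP$-probability}.
\end{equation}
Since \eqref{Eq:Key} is non-asymptotic, \eqref{Eq:Lower} is also valid along subsequences, and for ground truths that depend on $n$.

\section{Main results}
\label{Sec:Main}

\subsection{Besov-Laplace priors}

For $\alpha>0$ and $\kappa<1/2$, the $\alpha$-regular Besov-Laplace prior rescaled by $n^{-\kappa}$ is the prior of Section \ref{Sec:Model} with
\begin{equation}\label{Eq:Gamma}
 \gamma_l=n^\kappa l^{1/2+\alpha/d}.
\end{equation}
We denote it by $\Pi_{\alpha,\kappa}$. The smoothness-matching prior in \eqref{Eq:Claim} is $\Pi_\beta:=\Pi_{\beta,0}$.

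\subsection{Strong posterior contraction rates for Besov-Laplace priors}

The rates are expressed through the exponents
\begin{gather*}
 r_0:=\frac{\beta-s+d/2-d/p}{\alpha+\beta+d-d/p},
 \qquad
 r_1:=\frac{\beta-s}{\alpha+\beta+d},\\
 \lambda_v:=\frac{\alpha-s+\kappa(d+2s)}{2\alpha+d},
 \qquad
 \lambda_b:=(1-\kappa)\min\{r_0,r_1\},
 \qquad
 \lambda:=\min\{\lambda_v,\lambda_b\}.
\end{gather*}
All of them are positive under the hypotheses of the next theorem. Its first part contains \cite[Theorem 2]{DFGrev}, and its second part corresponds to \cite[Theorem 4]{DFGrev}.

\begin{theorem}\label{Theo:Main}
Let $p\in[1,\infty)$, $0\le s<\beta-d(1/p-1/2)_+$, $\alpha>s$ and $(s-\alpha)/(d+2s)<\kappa<1/2$. For $R>0$, put $\mathcal B:=\{f_0:\|f_0\|_{B^\beta_p}\le R\}$.
\begin{enumerate}
\item[(i)] We have $\sup_{f_0\in\mathcal B}\E\|f-f_0\|^2_{H^s}\lesssim n^{-2\lambda}$. In particular, for every $M_n\to\infty$,
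\[
 \sup_{f_0\in\mathcal B}E^{(n)}_{f_0}\Pi_{\alpha,\kappa}
 \big(f:\|f-f_0\|_{H^s}>M_nn^{-\lambda}\,\big|\,X^{(n)}\big)\to0 .
\]
\item[(ii)] There are $c>0$ and a sequence $h_n\in\mathcal B$ such that
\[
 E^{(n)}_{h_n}\Pi_{\alpha,\kappa}
 \big(f:\|f-h_n\|_{H^s}\le cn^{-\lambda}\,\big|\,X^{(n)}\big)\to0 .
\]
\item[(iii)] There are $c>0$ and a fixed $h_*\in\mathcal B$ such that
\[
 E^{(n)}_{h_*}\Pi_{\alpha,\kappa}
 \big(f:\|f-h_*\|_{H^s}\le cn^{-\lambda}(\log n)^{-2}\,\big|\,X^{(n)}\big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{Lem:Var} and \ref{Lem:Det} give $v_n\lesssim n^{-\lambda_v}$ and $\sup_{f_0\in\mathcal B}b_n(f_0)\lesssim n^{-\lambda_b}$. Part (i) follows from \eqref{Eq:Upper} and Markov's inequality.

If $\lambda_v\le\lambda_b$, parts (ii) and (iii) hold with $h_n=h_*=0$, by the second statement of Lemma \ref{Lem:Var}. If $\lambda_b<\lambda_v$, take $h_n$ and $h_*$ from Lemma \ref{Lem:Det}. Then $v_n/b_n(h_n)\to0$ and $v_n/b_n(h_*)\to0$, and both parts follow from \eqref{Eq:Lower}.
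\end{proof}

We now return to the smoothness-matching prior, and write $\xi_n:=n^{-(\beta-s)/(2\beta+d)}$ for the rate in \eqref{Eq:Claim}.

\begin{corollary}\label{Cor:Counter}
Let $\beta>d/2$ and $0\le s<\beta-d/2$. The sharp $H^s$-contraction rate for $\Pi_\beta$ over balls in $B^\beta_1$ is $n^{-(\beta-s-d/2)/(2\beta)}$. Moreover, the function
\begin{equation}\label{Eq:Counter}
 f_0:=\sum_{k\ge1}k^{-2}\,2^{k(1/2-\beta/d)}\,\psi_{2^k}
\end{equation}
has $\|f_0\|_{B^\beta_1}=\pi^2/6$, and for this $f_0$ and $M_n=\log n$ the expectation in \eqref{Eq:Claim} tends to one.
\end{corollary}

\begin{proof}
For $p=1$, $\alpha=\beta$ and $\kappa=0$,
\[
 r_0=\frac12-\frac{s+d/2}{2\beta}
 <\frac12-\frac{s+d/2}{2\beta+d}=\frac{\beta-s}{2\beta+d}=r_1=\lambda_v .
\]
Hence $\lambda=\lambda_b=r_0$, and the first claim is Theorem \ref{Theo:Main}(i)--(ii). With $R=2$, the function $h_*$ constructed in Lemma \ref{Lem:Det} is \eqref{Eq:Counter}. Since $\xi_n\log n=o(n^{-r_0}(\log n)^{-2})$, the last claim follows from Theorem \ref{Theo:Main}(iii).
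\end{proof}

For example, if $d=\beta=1$ and $s=0$, the sharp rate is $n^{-1/4}$, whereas $\xi_n=n^{-1/3}$. The next result determines how much of \eqref{Eq:Claim} survives.

\begin{corollary}\label{Cor:Exact}
Let $0\le s<\beta$ and $f_0\in H^s$. Then \eqref{Eq:Claim} holds if and only if
\begin{equation}\label{Eq:Cond}
 \sum_{l\ge1}l^{2s/d}\min\big\{|f_{0,l}|,\,l^{1/2+\beta/d}/n\big\}^2=O(\xi_n^2).
\end{equation}
This is the case if $f_0\in H^\beta$, and also if $\sup_l l^{1/2+\beta/d}|f_{0,l}|<\infty$.
\end{corollary}

\begin{proof}
The series in \eqref{Eq:Cond} is $b_n(f_0)^2$, and $v_n\lesssim\xi_n$ by Lemma \ref{Lem:Var}. Sufficiency thus follows from \eqref{Eq:Upper}. If \eqref{Eq:Cond} fails, then $b_n(f_0)/\xi_n\to\infty$ along a subsequence. Choose $M_n\to\infty$ equal to $b_n(f_0)/(2\xi_n)$ on that subsequence. By \eqref{Eq:Lower}, the expectation in \eqref{Eq:Claim} tends to one along it.

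Finally, $(\gamma_l/n)^2\le n^{-1}\le\gamma_l^{-2}$ for $l\le L_n:=n^{d/(2\beta+d)}$, so that
\[
 b_n(f_0)^2\le v_n^2+\sum_{l>L_n}l^{2s/d}f_{0,l}^2 .
\]
Under either of the two conditions, the last sum is $\lesssim L_n^{-2(\beta-s)/d}=\xi_n^2$.
\end{proof}

\begin{remark}[The gap in the original argument]
The proof of \cite[Lemma 7]{DFG24} sets $t_{0,l}=l^{1/2+\beta/d}f_{0,l}$ and deduces from $\sum_l|t_{0,l}|/l<\infty$ that $(t_{0,l})$ is bounded. This does not follow: for \eqref{Eq:Counter}, $t_{0,2^k}=2^k/k^2$. Corollary \ref{Cor:Exact} shows that \eqref{Eq:Claim} becomes true, for all $0\le s<\beta$, once boundedness is assumed.
\end{remark}

\subsection{Applications to derivative estimation}

As in \cite{DFG24,DFGrev}, Sobolev rates carry over to the derivatives of posterior draws.

\begin{corollary}
Let $\partial^j$ be a weak partial derivative of order $|j|$, and let the hypotheses of Theorem \ref{Theo:Main} hold with $s=|j|$. Then, for every $M_n\to\infty$,
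\[
 \sup_{f_0\in\mathcal B}E^{(n)}_{f_0}\Pi_{\alpha,\kappa}
 \big(f:\|\partial^jf-\partial^jf_0\|_{L^2}>M_nn^{-\lambda}\,\big|\,X^{(n)}\big)\to0 .
\]
\end{corollary}

\begin{proof}
The operator $\partial^j:H^{|j|}\to L^2$ is bounded \cite[Section 4.3]{GN16}, so Theorem \ref{Theo:Main}(i) applies.
\end{proof}

\section{Discussion}
\label{Sec:Disc}

The proof explains why matching the smoothness is not enough over $B^\beta_1$. The posterior shrinks the $l$-th coefficient by up to $\gamma_l/n$. For $\Pi_\beta$, this exceeds the noise level as soon as $l>n^{d/(2\beta+d)}$. A function in the unit ball of $B^\beta_1$ can have an isolated coefficient of size $\gamma_l/n$ as far out as $l\simeq n^{d/(2\beta)}$. The posterior erases that coefficient, although it is clearly visible in the data, and this alone accounts for the slower rate.

Inequality \eqref{Eq:Key} holds for general scales $\gamma_l$, and its proof applies verbatim to any weighted $\ell^2$-norm. It does rely on the product form of the posterior, so it does not directly cover hierarchical priors or other sampling models. Nor does it recover the Wasserstein continuity estimates of \cite{DFGrev}, which have uses beyond contraction rates.

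\section{Proofs}
\label{Sec:Proofs}

\subsection{Stochastic term}

The following lemma is the only property of the densities \eqref{Eq:Post} used in the upper bounds.

\begin{lemma}\label{Lem:Key}
Let $a>0$, $t\in\R$ and $\delta:=\min\{|t|,a\}$. Let $Y\sim N(t,1)$ and, given $Y=y$, let $U$ have density $q_{a,y}$. Then
\[
 \big(E(U-T_a(t))^2\big)^{1/2}\le\min\Big\{2,\ \frac{3+\delta^2}{a}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $E_y$ for expectation given $Y=y$. Let $g\in C^1(\R)$, with $g$ and $g'$ of polynomial growth. Then $gq_{a,y}$ is absolutely continuous and vanishes at $\pm\infty$, so its derivative integrates to zero:
\begin{equation}\label{Eq:IBP}
 E_y\big[g(U)(U-y+a\sign U)\big]=E_y\,g'(U).
\end{equation}

First take $g(u)=u-m$, where $m:=T_a(y)$. We can write $y=m+a\zeta$ with $|\zeta|\le1$ and $\zeta m=|m|$. Therefore
\[
 (u-m)(u-y+a\sign u)=(u-m)^2+a(|u|-\zeta u)+a(|m|-m\sign u)\ge(u-m)^2,
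\]
and \eqref{Eq:IBP} gives $E_y(U-T_a(y))^2\le1$. Also, $E(T_a(Y)-T_a(t))^2\le E(Y-t)^2=1$. Minkowski's inequality now yields the bound $2$.

If $|t|>a$, then $(3+\delta^2)/a=3/a+a\ge2$ and we are done. Assume then that $|t|\le a$, so that $T_a(t)=0$ and $\delta=|t|$. Take $g(u)=u|u|$, for which $g'(u)=2|u|$. Since $u(y-u)\le y^2/4$, identity \eqref{Eq:IBP} and the Cauchy--Schwarz inequality give
\[
 a\,E_yU^2=E_y\big[|U|\,\big(2+U(y-U)\big)\big]
 \le\Big(2+\frac{y^2}4\Big)(E_yU^2)^{1/2}.
\]
Thus $a^2E_yU^2\le(2+y^2/4)^2$ for every $y$. Writing $Y=t+W$, we have $Y^2/4\le(t^2+W^2)/2$ and $EW^4=3$. Hence
\[
 a\,(EU^2)^{1/2}\le2+\frac{t^2}2+\frac{\sqrt3}2\le3+\delta^2.
 \qedhere
\]
\end{proof}

\begin{lemma}\label{Lem:Stoch}
In the setting of Section \ref{Sec:Model}, inequality \eqref{Eq:Key} holds for all $n\in\N$ and $K\ge1$.
\end{lemma}

\begin{proof}
The square of the bound in Lemma \ref{Lem:Key} is at most $16K^2\min\{1,a^{-2}\}$ if $\delta^2\le K$, and at most $4\le4\delta^2/K$ otherwise. In both cases,
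\[
 E(U-T_a(t))^2\le16K^2\min\{1,a^{-2}\}+4\delta^2/K .
\]
By \eqref{Eq:Post}, this applies with $U=\sqrt nf_l$, $t=\sqrt nf_{0,l}$ and $a=\gamma_l/\sqrt n$. For these values, $T_a(t)=\sqrt n\,T_{\gamma_l/n}(f_{0,l})$ and $\delta=\sqrt n\min\{|f_{0,l}|,\gamma_l/n\}$. Multiply by $l^{2s/d}/n$ and sum over $l$.
\end{proof}

We next evaluate $v_n$. The second statement below is needed only for the lower bounds.

\begin{lemma}\label{Lem:Var}
Let $\gamma_l$ be given by \eqref{Eq:Gamma}, with $\alpha>s\ge0$ and $\kappa<1/2$. Then $v_n\lesssim n^{-\lambda_v}$. Further, there is $c>0$ such that $\PP(\|f-f_0\|_{H^s}\le cn^{-\lambda_v})\to0$ for every $f_0\in H^s$.
\end{lemma}

\begin{proof}
Put $L_n:=n^{(1-2\kappa)d/(2\alpha+d)}$, so that $1\le L_n\to\infty$ and $\gamma_l^2/n=(l/L_n)^{1+2\alpha/d}$. Then
\[
 v_n^2=\frac1n\sum_{l\le L_n}l^{2s/d}
 +\frac{L_n^{1+2\alpha/d}}n\sum_{l>L_n}l^{-1-2(\alpha-s)/d}
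 \lesssim\frac{L_n^{1+2s/d}}n=n^{-2\lambda_v}.
\]

For $a\le1$ we have $a\big||u|-|y|\big|\le|u-y|$, and so
\[
 q_{a,y}(u)=\frac{e^{-(u-y)^2/2-a(|u|-|y|)}}{\int_\R e^{-(x-y)^2/2-a(|x|-|y|)}dx}
 \le\frac{e^{1/2}}{\int_\R e^{-x^2/2-|x|}dx}=:c_1 .
\]
Define $\eta>0$ by $c_1\sqrt{\pi\eta}=e^{-2}$. Then $\int e^{-(u-t)^2/\eta}q_{a,y}(u)du\le e^{-2}$ for all $t,y\in\R$. This applies to each index in $I:=\{l:L_n/2<l\le L_n\}$. By posterior independence and Markov's inequality, whatever the data,
\[
 \Pi_{\alpha,\kappa}\Big(f:n\sum_{l\in I}(f_l-f_{0,l})^2\le\eta|I|\,\Big|\,X^{(n)}\Big)
 \le e^{|I|}e^{-2|I|}\to0 .
\]
Outside this event, $\|f-f_0\|_{H^s}^2>(L_n/2)^{2s/d}\eta|I|/n\gtrsim n^{-2\lambda_v}$.
\end{proof}

\subsection{Deterministic term}
\label{Sec:Det}

It remains to maximise the explicit series $b_n(f_0)^2$ over a Besov ball.

\begin{lemma}\label{Lem:Det}
Under the hypotheses of Theorem \ref{Theo:Main}, $\sup_{f_0\in\mathcal B}b_n(f_0)\lesssim n^{-\lambda_b}$. Further, there are $h_n,h_*\in\mathcal B$ such that $b_n(h_n)\gtrsim n^{-\lambda_b}$ and $b_n(h_*)\gtrsim n^{-\lambda_b}(\log n)^{-2}$ for $n\ge2$.
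\end{lemma}

\begin{proof}
Set $\eps:=n^{\kappa-1}\le1$ and $r:=\min\{r_0,r_1\}\in(0,1)$, so that $n^{-\lambda_b}=\eps^r$. Define
\[
 A:=\frac{\beta-s}d+\frac12-\frac1p>0,
 \qquad
 C:=\frac{\alpha+\beta}d+1-\frac1p>0,
 \qquad
 z_l:=l^{\beta/d+1/2-1/p}|f_{0,l}| .
\]
Then $\|z\|_{\ell^p}=\|f_0\|_{B^\beta_p}$, and
\begin{equation}\label{Eq:Bias}
 b_n(f_0)^2=\sum_{l\ge1}l^{-2A}\min\{z_l,\eps l^C\}^2,
 \qquad
 r_\nu=\frac{A+\nu(1/p-1/2)}{C+\nu/p}\quad(\nu=0,1).
\end{equation}
In particular, $r_1$ is a weighted average of $r_0$ and $1-p/2$, with weights proportional to $C$ and $1/p$.

\smallskip
\emph{Upper bound.} Let $f_0\in\mathcal B$. For any $\rho\in(0,1)$, the inequality $\min\{x,y\}\le x^{1-\rho}y^\rho$ bounds the $l$-th term of the series by
\begin{equation}\label{Eq:Interp}
 \eps^{2\rho}\,l^{2(C\rho-A)}\,z_l^{2-2\rho}.
\end{equation}
If $r_0\le1-p/2$, then $r=r_0=A/C$ and $2-2r\ge p$. Taking $\rho=r$ gives $b_n(f_0)^2\le\eps^{2r}R^{2-2r}$.

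Otherwise, $r=r_1>(1-p/2)_+$. For $(1-p/2)_+<\rho<1$, put $w:=1-(2-2\rho)/p\in(0,1)$ and $D:=C+1/p$, and note that $2(C\rho-A)=2D(\rho-r)-w$. By H\"older's inequality, the sum of \eqref{Eq:Interp} over any $I\subset\N$ is at most
\[
 \eps^{2\rho}R^{2-2\rho}\Big(\sum_{l\in I}l^{2D(\rho-r)/w-1}\Big)^{w}.
\]
Let $J:=\eps^{-1/D}\ge1$. Use a fixed $\rho>r$ for $I=\{l\le J\}$, and a fixed $\rho<r$ for $I=\{l>J\}$. Each of the two contributions is $\lesssim\eps^{2\rho}J^{2D(\rho-r)}=\eps^{2r}$.

\smallskip
\emph{Lower bounds.} Choose $\nu\in\{0,1\}$ with $r=r_\nu$. For $k\ge1$, let $g_k$ be the function with non-negative coefficients for which
\[
 z_l=R\,2^{-\nu k/p}\quad\text{if } 2^k\le l<2^k+2^{\nu k},
 \qquad z_l=0\quad\text{otherwise}.
\]
This is a single spike if $\nu=0$ and a full dyadic block if $\nu=1$. In both cases $\|g_k\|_{B^\beta_p}=R$. Let $k_n$ be the least $k\ge1$ with $2^{k(C+\nu/p)}\ge1/\eps$, and set $h_n:=g_{k_n}$. For $l\ge2^{k_n}$ we have $\eps l^C\ge2^{-\nu k_n/p}$, so \eqref{Eq:Bias} gives
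\[
 b_n(h_n)^2\gtrsim2^{\nu k_n}\,2^{-2Ak_n}\,2^{-2\nu k_n/p}
 =2^{-2rk_n(C+\nu/p)}\simeq\eps^{2r}.
\]
Finally, $h_*:=\frac12\sum_{k\ge1}k^{-2}g_k$ belongs to $\mathcal B$, and its coefficients dominate those of $h_n/(2k_n^2)$. Since $\min\{\theta x,y\}\ge\theta\min\{x,y\}$ for $\theta\in[0,1]$ and $x,y\ge0$, we get $b_n(h_*)\ge b_n(h_n)/(2k_n^2)$. As $k_n\lesssim\log n$, the proof is complete.
\end{proof}

\end{document}
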